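# Hidden ancestors can drive $\ell_1$ tree-based regularization to maximally entangled representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-Based Regularization (TBR) learns latent variables from environments, such as cell types, whose predictors change sparsely along a known tree. Its guarantee concerns an $\ell_0$ penalty with every node observed. Its implementation uses an $\ell_1$ penalty, and its applications observe only the leaves. We determine how far the guarantee extends to this combination.

We study global minimizers among exact fits with a fixed feature scale, for $k$ uncorrelated latents on large bifurcating trees. Each arc changes the weight of one uniformly random latent by a centered Gaussian, whose variance may depend on the arc. If no branch has more than $k/100$ arcs, $\ell_1$-TBR is consistent for all tree shapes. This is optimal up to a constant factor. Whenever a Hadamard matrix of order $k$ exists, we construct trees with $O(k)$ arcs per branch on which its mean correlation coefficient tends to $1/\sqrt k$, the lowest value possible for whitened features. On the same data, $\ell_0$-TBR is exact. For fixed, balanced choices of the changed latents and at most $m$ arcs per branch, the worst-case score of whitened features is of order $1/\sqrt m$ when $m$ is a Hadamard order dividing $k$. Finally, in the random model, setting each hidden ancestor to the average of its children restores consistency at every fixed branch length.

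## 1 Introduction

Related biological systems often use the same latent mechanisms with different strengths. As a running example, consider predicting a phenotype from gene expression in many cell types. Expression determines pathway activity in the same way everywhere, while the effect of each pathway on the phenotype changes occasionally during differentiation.

Layne et al. (2024) turned this observation into Tree-Based Regularization (TBR). It learns a shared encoder and one linear predictor per node of a known tree, and penalizes the differences between adjacent predictors. They proved that the $\ell_0$ penalty identifies the latents when each arc changes at most one weight and every node is observed. Their implementation replaces $\ell_0$ by $\ell_1$, and their gene expression data come only from the leaves. The ancestral predictors are then free parameters, chosen to make the penalty small.

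There is good reason to expect this to work. A sparse Gaussian change has a smaller expected absolute value than a dense one of equal variance, and the same holds for every fixed linear contrast between leaves. We show that optimizing over the ancestors can reverse this preference.

Our setting is described in §2 and §3. It consists of exact fits with a fixed feature scale, $k$ uncorrelated latents, and 1-sparse Gaussian changes with arc-dependent variances. The trees are large and bifurcating, with at most $m$ arcs per branch.

- **Long branches.** Suppose each arc picks its latent uniformly at random, and $k$ is a Hadamard order, such as a power of two. With $m=O(k)$, every feature learned by $\ell_1$-TBR can converge to an equal mixture of all $k$ latents, although $\ell_0$-TBR is exact.
- **Short branches.** In the same random model, $\ell_1$-TBR is always consistent when $m\le k/100$.
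- **Nonrandom changes.** Suppose the changed latents are fixed and balanced, and the features are whitened. The mean correlation coefficient is asymptotically at least $1/\sqrt{8m}$. It can tend to $1/\sqrt m$ whenever $m$ is a Hadamard order dividing $k$, so failure already occurs at $k=m=2$.
- **A repair.** In the random model, averaging the ancestors gives consistency for every fixed $m$.

Both counterexamples are built from one tree with seven leaves, whose expected parsimony cost is locally *convex* in the variance of one branch.

## 2 Problem formulation

Environments are the nodes of a rooted tree $\mathcal T=(\mathcal E,\mathcal A)$. Following Layne et al., there is a shared encoder $\Psi$ with values in $\mathbb R^k$, and

$$\mathbb E[Y\mid \mathbf X,e]=w_e^\top\Psi(\mathbf X),\qquad w_e=w_0+\sum_{a\in\mathrm{path}(0,e)}\delta_a .$$

The matrix $\Delta$ has rows $\delta_a^\top$. Only leaves are observed, and $W$ is the matrix of their weights.

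Every node has at most two children. A node with two children is a *fork*, and we assume the root is one. A *branch* is a path from a fork down to the next fork or leaf. Its interior nodes are unobserved intermediate states. We write $m$ for an upper bound on the number of arcs in a branch, and $\mathcal A_u$ for the arcs in the two branches leaving fork $u$. The sets $\mathcal A_u$ partition $\mathcal A$. The standard basis vectors are $\mathbf e_j$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Tree-based regularization with hidden ancestors

As in the original theory, we consider learners with $k$ features that fit the observed regression functions exactly, so that $\hat W\hat\Psi=W\Psi$. Suppose $W$ has rank $k$ and the components of $\Psi$ are linearly independent. A left inverse of $W$ gives $\Psi=\mathbf L\hat\Psi$. The matrix $\mathbf L$ must be invertible, and hence $\hat W=W\mathbf L$. Conversely, every invertible $\mathbf L$ gives an exact fit. Our proofs show that $W$ has rank $k$ with probability tending to one.

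For $x\in\mathbb R^{\mathcal A}$, define

$$P(x)=\min\Big\{\sum_{(u,u')\in\mathcal A}|\phi(u')-\phi(u)|\ :\ \phi\in\mathbb R^{\mathcal E},\ \phi(e)=\sum_{a\in \mathrm{path}(0,e)}x_a\text{ at every leaf }e\Big\}.$$

This is the Wagner parsimony cost (Farris, 1970). It is a seminorm, it satisfies $P(x)\le\|x\|_1$, and it depends only on the sum of $x$ along each branch. After optimizing the ancestors, $\ell_1$-TBR solves

$$\min_{\mathbf L\in\mathcal C}\ \sum_{i=1}^kP(\Delta \mathbf L_i),\tag{1}$$

where $\mathbf L_i$ is column $i$. For $\ell_0$-TBR, replace $P$ by $P_0$, the least number of arcs along which $\phi$ changes.

The set $\mathcal C$ fixes the feature scale. Some such constraint is needed, because shrinking $\mathbf L$ sends (1) to zero. We allow any closed set with

$$O(k)\subseteq\mathcal C\subseteq\{\mathbf L:|\det \mathbf L|\ge1\}.\tag{2}$$

When $\mathrm{Cov}(\Psi)=I$, this covers whitened features ($\mathcal C=O(k)$), unit-variance features, total variance at most $k$, and covariance determinant at most one.

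**Performance metric.** The mean correlation coefficient is

$$\mathrm{MCC}=\max_\pi\frac1k\sum_i|\mathrm{corr}(\hat\Psi_i,\Psi_{\pi(i)})|,$$

where $\pi$ ranges over permutations. If $\mathrm{Cov}(\Psi)=I$ and $\mathbf L$ is orthogonal, the correlations are the entries of $\mathbf L$, whose squares form a doubly stochastic matrix. Birkhoff's theorem and Cauchy–Schwarz then give

$$\mathrm{MCC}\ \ge\ \frac1k\sum_{i,j}|\mathbf L_{ji}|^3\ \ge\ \frac{k}{\sum_i\|\mathbf L_i\|_1}\ \ge\ \frac1{\sqrt k}.\tag{3}$$

The value $1/\sqrt k$ is attained by *normalized Hadamard matrices*, the orthogonal matrices with all entries $\pm1/\sqrt k$. We call $k\ge2$ a *Hadamard order* if one exists.

## 3 Identifiability under the $\ell_1$ penalty

**Assumption 3.1 (Data-generating process).** The model of §2 holds, the inputs have a common support, and $\mathrm{Cov}(\Psi(\mathbf X))=I$ under the input distribution used to scale and score features.

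**Assumption 3.2 (Gaussian 1-sparse perturbations).** Each arc has $\delta_a=\sigma_ag_a\mathbf e_{J_a}$. The scales $\sigma_a\ge0$ are deterministic. The $g_a$ are independent standard Gaussians, independent of the *labels* $J_a\in\{1,\dots,k\}$.

**Assumption 3.3 (No dominant arc).** We consider a sequence of trees, with $k$ and $m$ fixed, along which $\sum_a\sigma_a^2/(\sum_a\sigma_a)^2\to0$.

All limits below are in probability along this sequence, and hold uniformly over the minimizers.

### 3.1 The critical branch length

**Assumption 3.4 (Uniform labels).** The labels are independent and uniform on $\{1,\dots,k\}$.

**Proposition 3.5 (Maximal entanglement on long branches).** *There is an absolute constant $C$ with the following property. For every Hadamard order $k$, there are trees and scales with $m\le Ck$ that satisfy Assumption 3.3 and for which, under Assumptions 3.1, 3.2 and 3.4:*

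1. *For every $\mathcal C$ as in (2), the minimizers of (1) approach the set of normalized Hadamard matrices. In particular, $\mathrm{MCC}\to1/\sqrt k$.*
2. *With probability tending to one, every minimizer of $\ell_0$-TBR is a permutation-scaling matrix.*

See Appendix A.1 for the proof.

The failure needs both the $\ell_1$ penalty and the hidden ancestors. If all nodes were observed, the penalty would be $\sum_j\|\Delta\mathbf e_j\|_1\|\mathbf L_{j,:}\|_1$. Once every latent has changed, its only minimizers over $O(k)$ are the signed permutations.

**Proposition 3.6 (Disentanglement on short branches).** *Suppose Assumptions 3.1–3.4 hold and $m\le k/100$. For every $\mathcal C$ as in (2), the minimizers of (1) approach the set of signed permutation matrices. In particular, $\mathrm{MCC}\to1$.*

See Appendix A.2 for the proof.

**Proof sketch.** Fix a unit vector $v$. Given the labels, the changes of $\Delta v$ along branches are independent Gaussians. Their variances have means that do not depend on $v$. The variances fluctuate most when $v$ is a coordinate vector, and not at all when all $|v_j|$ are equal. A cost that is concave in the variances therefore rewards disentanglement, and a convex cost punishes it. For Proposition 3.5 we find a branch in which the cost is convex, and subdivide the other branches to suppress their fluctuations.

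For Proposition 3.6 we use the dual of $P$, which is a flow problem. On short branches, an optimal flow for one latent can be rerouted for free at most forks. Rerouting certifies an additional cost for mixing in other latents.

### 3.2 Nonrandom labels

The original guarantee allows the changed latents to be chosen in any pattern. With this freedom, short branches no longer ensure disentanglement, but they limit the loss.

**Assumption 3.7 (Balanced labels).** The labels are deterministic, and $\sum_{a:J_a=j}\sigma_a$ is the same for all $j$.

**Proposition 3.8 (Worst-case MCC).** *Consider models satisfying Assumptions 3.1–3.3 and 3.7, with $\mathcal C=O(k)$.*

1. *Every such sequence has $\mathrm{MCC}\ge1/\sqrt{8m}-o_P(1)$.*
2. *If $m$ is a Hadamard order dividing $k$, some such sequence has $\mathrm{MCC}\to1/\sqrt m$. When $m=k$, the true representation in this example is a global maximizer of the expected penalty over $O(k)$.*

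See Appendix A.3 for the proof.

### 3.3 Identification with averaged ancestors

*Averaged TBR* keeps the $\ell_1$ penalty, but requires the weights of each hidden node to be the mean of its children's weights.

**Proposition 3.9 (Disentanglement via averaging).** *Suppose Assumptions 3.1–3.4 hold, with any $k\ge2$ and $m\ge1$. For every $\mathcal C$ as in (2), the minimizers of averaged TBR approach the set of signed permutation matrices.*

See Appendix A.4 for the proof.

## 4 A seven-leaf example

A *module* is the following tree.

```
root ──── anchor
 │
 │  branch 0 (the stem)
 ●──── leaf 6
 ●──── leaf 5
 ●──── leaf 4
 ●──── leaf 3
 ●──── leaf 2
 └──── leaf 1
```

Branch $i$ ends at leaf $i$. The anchor's branch and the four branches between the marked forks are single arcs of scale zero.

To build a large tree, we attach modules at the tips of any binary tree whose arcs have scale zero. Then $P$ is the sum of the module costs. Indeed, dropping the connecting arcs gives this sum as a lower bound. It is attained because each module's root can take its anchor's value at no extra cost, and all anchors agree.

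For $t\in[0,\infty)^7$, let $F(t)$ be the expected cost of one module when its branch changes $x_i\sim\mathcal N(0,t_i)$, $0\le i\le6$, are independent.

**Lemma 4.1 (A convex direction).** *There is $t^*=(0,t_1^*,\dots,t_6^*)$, with $t_i^*>0$ for $i\ge1$, such that $F$ extends smoothly to a neighborhood of $t^*$ and $\partial_0^2F(t^*)>0$.*

*Proof.* The cost is a Lipschitz function of the six leaf values $x_0+x_i$. Their covariance is $\mathrm{diag}(t_1,\dots,t_6)+t_0\mathbf 1\mathbf 1^\top$, which is positive definite near any such $t^*$. Differentiating the Gaussian density proves smoothness.

Subtract $x_0$ from all leaf values. The cost becomes $K_6(-x_0)$, where

$$K_0=0,\qquad K_i(s)=\min_w\{K_{i-1}(w)+|w-x_i|+|w-s|\}.$$

Infimal convolution with $|\cdot|$ clips the slope of a convex function to $[-1,1]$. Away from the points $x_1,\dots,x_6$, we therefore have

$$K_i'(s)=\mathrm{sign}\big(K_{i-1}'(s)+\mathrm{sign}(s-x_i)\big)\in\{-1,0,1\}.$$

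Write $t_i=2/(\pi\theta_i^2)$ for $i\ge1$. Then

$$y_i(s):=\mathbb E\,\mathrm{sign}(s-x_i)=\theta_is-\tfrac{\pi}{12}\theta_i^3s^3+O(s^5).$$

Let $D_i(s)=\mathbb EK_i'(s)$ and $U_i(s)=\Pr(K_i'(s)=0)$, so that $D_0=0$ and $U_0=1$. Since $x_i$ is independent of $K_{i-1}$,

$$D_i=\tfrac12\big(D_{i-1}+(1+U_{i-1})y_i\big),\qquad U_i=\tfrac12\big(1-U_{i-1}-D_{i-1}y_i\big).$$

The coefficient of $s^3$ in $D_6$ is thus a polynomial in $\theta$. We evaluate it at $\theta=(1,1,0,\frac12,0,\frac13)$, where $y_3=y_5=0$. Writing $y=y_1=y_2$, the recursion gives:

| $i$ | $D_i$ | $U_i$ |
|---|---|---|
| 1 | $y$ | $0$ |
| 2 | $y$ | $(1-y^2)/2$ |
| 3 | $y/2$ | $(1+y^2)/4$ |
| 4 | $(2y+(5+y^2)y_4)/8$ | $(3-y^2-2yy_4)/8$ |
| 5 | $(2y+(5+y^2)y_4)/16$ | $(5+y^2+2yy_4)/16$ |

Hence

$$32D_6=2y+5y_4+21y_6+y^2y_4+y^2y_6+2yy_4y_6 .$$

The coefficient of $s^3$ on the right is

$$\Big(\frac12+\frac13+\frac13\Big)-\frac\pi{12}\Big(2+\frac58+\frac{21}{27}\Big)=\frac76\Big(1-\frac{35\pi}{144}\Big)>0 .$$

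It stays positive for small positive $\theta_3,\theta_5$, and such a choice defines $t^*$.

Let $h(s)=\mathbb EK_6(s)$. Then $h'=D_6$, so $h''''(0)>0$ and all derivatives of $h$ of positive order are bounded. For a standard Gaussian $g$,

$$F(t_0,t_1^*,\dots,t_6^*)=\mathbb E\,h(\sqrt{t_0}\,g)=h(0)+\tfrac12h''(0)t_0+\tfrac18h''''(0)t_0^2+O(t_0^3).$$

Therefore $\partial_0^2F(t^*)=h''''(0)/4>0$. ∎

The calculation has a direct interpretation. The most parsimonious values of the top marked fork, given leaves 1–6, form an interval. The function $D_6'/2$ is the density of a randomly chosen endpoint of that interval. With branches 3 and 5 very noisy, this density has a local *minimum* at the true ancestral value.

## 5 Related work

**Disentanglement through sparsity.** The closest work is Layne et al. (2024), whose model and objective we use. Lachapelle et al. (2022, 2023) and Matthes et al. (2025) give other identification results based on sparse mechanisms, predictors or Jacobians. These results do not analyze an $\ell_1$ penalty minimized over unobserved environments.

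**Dictionary learning.** With all nodes observed, TBR is complete dictionary learning on the rows of $\Delta$. For sparse Gaussian coefficients, Gribonval and Schnass (2010) and Wu and Yu (2018) study local identifiability under $\ell_1$. Bai et al. (2019) prove recovery of orthogonal dictionaries, and Hu and Huang (2023) prove global identifiability using a volume criterion. The concavity argument behind Proposition 3.9 is standard in this literature.

Wang et al. (2020) give a two-dimensional numerical example in which the true dictionary is a local but not a global $\ell_1$ minimum. It relies on a specially chosen mixture distribution for the coefficients. In our examples, $\ell_1$ would recover the latents exactly from the changes themselves. The failure comes from estimating those changes through the tree.

**Parsimony.** Felsenstein (1978) showed that long branches can make parsimony converge to the wrong tree. Proposition 3.5 is an analogue in which the tree is correct and the characters are learned. Our slope recursion is the level-set form of the algorithms of Farris (1970) and Fitch (1971). Probability recursions of this kind appear in Steel and Charleston (1995). Averaged TBR uses an unweighted version of the contrasts of Felsenstein (1985). To our knowledge, Lemma 4.1 and its consequences for disentanglement are new.

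## 6 Conclusion

With hidden ancestors, replacing $\ell_0$ by $\ell_1$ can turn exact recovery into the worst score available to whitened features. For uniform labels, arbitrary scales and Hadamard orders $k$, the longest branch length that guarantees consistency is of order $k$. Averaging the ancestors removes this restriction.

Our results concern global minimizers among exact fits. They do not cover finite samples within an environment or the dynamics of training. Proposition 3.6 applies only when $k\ge100$, and Proposition 3.5 uses unequal scales. Whether failure is possible with uniform labels and equal scales together, as in the original simulations, remains open.

## A Appendix

Write

$$N(v)=\mathbb EP(\Delta v),\qquad \Lambda=\frac1k\sqrt{\frac2\pi}\sum_a\sigma_a .$$

Under either label assumption, $N(\mathbf e_j)\le\mathbb E\|\Delta\mathbf e_j\|_1=\Lambda$. The proofs use three lemmas from Appendix A.5.

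### A.1 Proof of Proposition 3.5

Take $n$ modules and let $n\to\infty$. Each stem has $k$ arcs with $\sigma_a^2=\varepsilon$. Each branch $i\ge1$ has $Rk$ arcs with $\sigma_a^2=t_i^*/R$. We will choose $\varepsilon>0$ and the integer $R$ independently of $k$, and set $C=R$. Assumption 3.3 holds because the modules have identical scales.

**Part 1.** Fix a unit vector $v$ and put $V=\sum_jv_j^4-1/k\in[0,1]$. Given the labels, branch $i$ of a module has variance $T_i=\sum_a\sigma_a^2v_{J_a}^2$, summed over its arcs. Thus $N(v)=n\,\mathbb EF(T)$.

The $T_i$ are independent. Since $v_{J_a}^2$ has mean $1/k$ and variance $V/k$,

$$\mathbb ET=t^\varepsilon:=(\varepsilon,t_1^*,\dots,t_6^*),\qquad \mathrm{Var}\,T_0=\varepsilon^2V,\qquad \mathrm{Var}\,T_i=(t_i^*)^2V/R\quad(i\ge1).$$

If $S$ is a sum of independent centered variables bounded by one, with variance $s^2$, then $\mathbb ES^4\le s^2+3s^4$. By Cauchy–Schwarz, $\mathbb E|S|^3\le s^2\sqrt{1+3s^2}$. Taking $s^2=V$ and $s^2=RV$ gives

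$$\mathbb E|T_0-\varepsilon|^3\le2\varepsilon^3V,\qquad \mathbb E|T_i-t_i^*|^3\le2(t_i^*)^3VR^{-3/2}\quad(i\ge1).$$

Let $q_\varepsilon$ be the quadratic Taylor polynomial of $F$ at $t^\varepsilon$. By Lemma 4.1, there are absolute constants $\varepsilon_0,\gamma,K>0$ such that, for all $\varepsilon\le\varepsilon_0$, we have $\partial_0^2F(t^\varepsilon)\ge2\gamma$, $|\partial_i^2F(t^\varepsilon)|\le K$, and

$$F(t)\ge q_\varepsilon(t)-K\sum_i|t_i-t_i^\varepsilon|^3\qquad\text{for all }t\in[0,\infty)^7 .$$

Within a fixed small distance of $t^\varepsilon$, the last inequality is Taylor's theorem. Farther away, it holds for large $K$ because $F\ge0$ and the cubic dominates $q_\varepsilon$.

Take expectations. The linear and mixed quadratic terms vanish, so for an absolute constant $K'$,

$$\mathbb EF(T)-F(t^\varepsilon)\ge V\big(\gamma\varepsilon^2-2K\varepsilon^3-K'/R\big).$$

Choose $\varepsilon=\min(\varepsilon_0,\gamma/(4K))$ and $R\ge4K'/(\gamma\varepsilon^2)$. The right side is then at least $\gamma\varepsilon^2V/4$.

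We have $V=0$ exactly when all $|v_j|=1/\sqrt k$, and then $T=t^\varepsilon$ surely. Part 1 follows from Lemma A.1 with $\nu=nF(t^\varepsilon)$ and $\psi=\gamma\varepsilon^2V/(4F(t^\varepsilon))$.

**Part 2.** For a set $I$ of labels, delete the arcs with positive scale and label in $I$. Let $d_M(I)$ be the number of components of module $M$ that contain leaves. We have

$$P_0(\Delta\mathbf e_j)\le\sum_M(d_M(\{j\})-1).$$

To see this, suppose first that all of branches 1–6 carry label $j$. Then $d_M(\{j\})=7$, and six changes suffice. Otherwise, one change on each of branches 0–6 that carries label $j$ gives exactly $d_M(\{j\})-1$ changes.

Let $v$ have support $I$. Call $M$ *degenerate* for $v$ if two of its leaves in different components have the same value of $w_e^\top v$. We claim that almost surely no such $v$ has $k$ degenerate modules.

Condition on the labels. Fix $k$ modules and, in each, a pair of leaves in different components. Their weight differences, restricted to $I$, are independent Gaussian vectors with nonzero diagonal covariances. Each is almost surely not orthogonal to any given vector of full support in $\mathbb R^I$. Reveal them one at a time. As long as their common orthogonal complement contains a vector of full support, its dimension almost surely drops at the next step. After $k\ge|I|$ steps no such vector remains. A finite union over all choices proves the claim.

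A module costs at least its number of distinct leaf values minus one. Hence, simultaneously for all $v$ with support $I$,

$$P_0(\Delta v)\ge\sum_M(d_M(I)-1)-6k .$$

Suppose $j\in I$ and $|I|\ge2$. Then $d_M(I)\ge d_M(\{j\})$. The inequality is strict with positive probability, for instance when every label in $M$ lies in $I\setminus\{j\}$. By the law of large numbers, with probability tending to one, $P_0(\Delta v)>P_0(\Delta\mathbf e_j)$ for all such $I$, $j$ and $v$.

We finish with the permutation argument of Lachapelle et al. (2022). The determinant expansion of an invertible $\mathbf L$ gives a permutation $\pi$ with $\mathbf L_{\pi(i),i}\ne0$ for all $i$. Therefore $\sum_iP_0(\Delta\mathbf L_i)\ge\sum_jP_0(\Delta\mathbf e_j)$, with equality only if every column has a single nonzero entry. ∎

### A.2 Proof of Proposition 3.6

Put $p=1/100$. The function $N$ is invariant under signed permutations, so consider a unit vector $v$ with $v_1=\|v\|_\infty<1$. Set

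$$s=\sqrt{1-v_1^2},\qquad \rho=\min(v_1/s,1).$$

Then $|v_j|\le\rho s$ for all $j\ge2$.

Write $\Delta v=x+y$ with $x=v_1\Delta\mathbf e_1$, and pass to branch sums. The $x_b$ are independent, and each is nonzero with probability at most $p$. Given all labels and $x$, the $y_b$ are independent and centered, so Lemma A.2 applies.

For a fork $u$ with branches $b,b'$, let $E_u$ be the event that no arc in $\mathcal A_u$ has label 1 and that the functions $G$ of Appendix A.5 are constant at the lower ends of $b$ and $b'$. On $E_u$ the fork is free. Lemma A.3 gives $\Pr(E_u)\ge1-2p-10p=0.88$. Given $E_u$, the labels in $\mathcal A_u$ are independent and uniform on $\{2,\dots,k\}$.

On $E_u$, the conditional mean of $|y_b-y_{b'}|$ is $\sqrt{2/\pi}$ times

$$\Big(\sum_{a\in\mathcal A_u}\sigma_a^2v_{J_a}^2\Big)^{1/2}\ \ge\ \sum_{a\in\mathcal A_u}\frac{\sigma_av_{J_a}^2}{\big(\sum_{a'\in\mathcal A_u}v_{J_{a'}}^2\big)^{1/2}},$$

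by Cauchy–Schwarz, with $0/0=0$. Given $E_u$ and $J_a$, the sum in the denominator has mean at most

$$\rho^2s^2+\frac{2m-1}{k-1}s^2\le(\rho^2+0.02)s^2 .$$

Also, $\mathbb E[v_{J_a}^2\mid E_u]\ge s^2/k$. Jensen's inequality for $z\mapsto z^{-1/2}$ and Lemma A.2 now give

$$N(v)\ge v_1N(\mathbf e_1)+\frac{0.44\,\Lambda s}{\sqrt{\rho^2+0.02}} .$$

On the other hand,

$$\frac{1-v_1}{s}=\frac1{\sqrt{1+(v_1/s)^2}+v_1/s}\le\frac1{(1+\rho)/\sqrt2+\rho}\le\frac{0.42}{\sqrt{\rho^2+0.02}} .$$

After clearing denominators, the last inequality bounds a convex function by a linear one. It holds at $\rho=0$ and $\rho=1$, and hence on $[0,1]$.

Since $N(\mathbf e_1)\le\Lambda$, we obtain

$$N(v)-N(\mathbf e_1)\ge\frac{0.02\,\Lambda s}{\sqrt{1.02}}\ge\frac{\Lambda s}{51}.$$

By (4) below, $N(\mathbf e_1)\ge\Lambda/\sqrt{8m}$. Apply Lemma A.1 with $\nu=N(\mathbf e_1)$ and $\psi(v)=\sqrt{1-\|v\|_\infty^2}/51$. ∎

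### A.3 Proof of Proposition 3.8

**Part 1.** By (4) and Lemma A.1(a), with probability tending to one $P(\Delta v)>0$ for all $v\neq0$, so $W$ has rank $k$. Comparing a minimizer $\mathbf L$ with the identity gives

$$\frac{\Lambda}{\sqrt{8m}}\sum_i\|\mathbf L_i\|_1\le\sum_iN(\mathbf L_i)\le\sum_jN(\mathbf e_j)+o_P(\Lambda)\le k\Lambda+o_P(\Lambda).$$

Now apply (3).

**Part 2.** By Lemma 4.1, $f(t)=F(t,t_1^*,\dots,t_6^*)$ is positive and strictly convex on some interval $[0,\varepsilon]$. Partition the latents into blocks of size $m$.

For each block $B$ and each $j\in B$, take $n$ modules of the following type. The stem is one arc with label $j$ and variance $\varepsilon$. Each branch $i\ge1$ has $m$ arcs of variance $t_i^*$, one for each label in $B$. The labels are balanced, and Assumption 3.3 holds as $n\to\infty$.

For a unit vector $v$, homogeneity and Jensen's inequality give

$$N(v)=n\sum_{B:v_B\ne0}\|v_B\|\sum_{j\in B}f\Big(\frac{\varepsilon v_j^2}{\|v_B\|^2}\Big)\ \ge\ \nu\sum_B\|v_B\|\ \ge\ \nu,\qquad \nu=nmf(\varepsilon/m).$$

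Equality holds throughout exactly when $v$ is supported on one block, with entries $\pm1/\sqrt m$ there. A block-diagonal matrix with normalized Hadamard blocks has such columns. So Lemma A.1 applies with $\psi=N/\nu-1$, which does not depend on $n$.

Any orthogonal matrix with such columns has MCC at most $1/\sqrt m$, and at least $1/\sqrt m$ by (3). When $m=k$, the function $N$ on the sphere is symmetric and convex in $(v_j^2)_j$, so the coordinate vectors maximize it. ∎

### A.4 Proof of Proposition 3.9

Under averaging, an arc leaving a node with one child costs nothing. The two arcs leaving a fork together cost the absolute difference between its children's values. Thus $P$ is replaced by

$$\bar P(x)=\sum_{u\text{ fork}}\Big|\sum_a\varphi_{ua}x_a\Big| .$$

Here $|\varphi_{ua}|=2^{-r}$ if $a\in\mathcal A_{u'}$ and $u'$ lies $r\ge0$ branches below $u$. Otherwise $\varphi_{ua}=0$. In particular, $\sum_u|\varphi_{ua}|\le2$ and $P\le\bar P\le2\|\cdot\|_1$. Put $\bar N(v)=\mathbb E\bar P(\Delta v)$.

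For a fork $u$, define

$$S_j=\sum_{a:J_a=j}\varphi_{ua}^2\sigma_a^2,\qquad \tau_u^2=\sum_jS_j,\qquad \mu_u=\max_{a\in\mathcal A_u}\sigma_a .$$

The number $\tau_u$ is deterministic, and we omit forks with $\tau_u=0$. Given the labels, the expected cost of $u$ in a unit direction $v$ is $\sqrt{2/\pi}\,(\sum_jv_j^2S_j)^{1/2}$.

We use the identity

$$\sum_jv_j^2S_j-\Big(\sum_jv_j^2\sqrt{S_j}\Big)^2=\sum_{i<j}v_i^2v_j^2\big(\sqrt{S_i}-\sqrt{S_j}\big)^2 .$$

Both terms on the left are at most $\tau_u^2$, and $(\sqrt{S_i}+\sqrt{S_j})^2\le2\tau_u^2$. Hence

$$\Big(\sum_jv_j^2S_j\Big)^{1/2}-\sum_jv_j^2\sqrt{S_j}\ \ge\ \frac1{4\tau_u^3}\sum_{i<j}v_i^2v_j^2(S_i-S_j)^2 .$$

By symmetry, $\mathbb E\sqrt{S_j}$ does not depend on $j$. By independence of the labels,

$$\mathbb E(S_i-S_j)^2=\frac2k\sum_a\varphi_{ua}^4\sigma_a^4\ge\frac{2\mu_u^4}{k}.$$

We also have $\sum_u\mu_u\ge\sum_a\sigma_a/(2m)$ and $\sum_u\tau_u\le2\sum_a\sigma_a$. Hölder's inequality gives

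$$\sum_u\frac{\mu_u^4}{\tau_u^3}\ge\frac{(\sum_u\mu_u)^4}{(\sum_u\tau_u)^3}\ge\frac{\sum_a\sigma_a}{128m^4}.$$

Summing over forks,

$$\bar N(v)-\bar N(\mathbf e_1)\ge\frac{\Lambda}{256m^4}\sum_{i<j}v_i^2v_j^2 .$$

Finally, $\Lambda/\sqrt{8m}\le\bar N(\mathbf e_1)\le2\Lambda$. Apply Lemma A.1 with $\nu=\bar N(\mathbf e_1)$ and $\psi(v)=\sum_{i<j}v_i^2v_j^2/(512m^4)$. ∎

### A.5 Useful lemmas

**Lemma A.1 (From expected costs to minimizers).** *Suppose Assumptions 3.2 and 3.3 hold, with uniform or deterministic labels. Let $Q$ be $P$ or $\bar P$.*

*(a) $\sup_{\|v\|=1}|Q(\Delta v)-\mathbb EQ(\Delta v)|=o_P(\Lambda)$.*

*(b) Let $\psi\ge0$ be a fixed continuous function on the unit sphere, and let $\nu/\Lambda$ be bounded below by a positive constant. Suppose $\mathbb EQ(\Delta v)\ge\nu(1+\psi(v))$ on the sphere, with equality where $\psi=0$. Suppose the set $\mathcal O$ of orthogonal matrices whose columns are zeros of $\psi$ is nonempty. Then, with probability tending to one, $W$ has rank $k$ and $\sum_iQ(\Delta\mathbf L_i)$ attains its minimum on $\mathcal C$. The minimizers approach $\mathcal O$.*

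*Proof.* (a) The coordinates of $\Delta v$ are independent, and $Q$ is 2-Lipschitz in each. The Efron–Stein inequality gives $\mathrm{Var}\,Q(\Delta v)\le4\sum_a\sigma_a^2=o(\Lambda^2)$. The map $v\mapsto Q(\Delta v)$ has Lipschitz constant at most $2\sum_a\sigma_a|g_a|$, whose mean is $2k\Lambda$. Chebyshev's inequality on a finite net, together with Markov's inequality for this constant, proves (a).

(b) Let $\eta$ be the supremum in (a) divided by $\nu$, so that $\eta\to0$. If $\eta<1$, then $Q(\Delta v)\ge\nu(1-\eta)\|v\|$ for all $v$, so the minimum is attained. Moreover $W$ has rank $k$, since $Wv=0$ implies $Q(\Delta v)=0$.

Comparing a minimizer with a member of $\mathcal O$ gives

$$\sum_i\|\mathbf L_i\|\big(1+\psi(\mathbf L_i/\|\mathbf L_i\|)-\eta\big)\le k(1+\eta).$$

Any sequence in $\mathcal C$ that satisfies this with $\eta\to0$ is bounded, and its limit points satisfy it with $\eta=0$. The AM–GM and Hadamard inequalities give

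$$\sum_i\|\mathbf L_i\|\ge k\prod_i\|\mathbf L_i\|^{1/k}\ge k|\det\mathbf L|^{1/k}\ge k .$$

At a limit point these must all be equalities. Its columns are therefore orthonormal zeros of $\psi$. ∎

For the remaining lemmas, vectors are indexed by branches. A *flow* assigns $f_b\in[-1,1]$ to each branch so that the inflow at each fork equals the sum of its two outflows. The root has inflow zero. Writing $P(x)$ as a minimum over shifts of the fork values, linear programming duality gives

$$P(x)=\max_{f\text{ flow}}\sum_bf_bx_b .$$

This maximum is computed by the following functions on $[-1,1]$. At a leaf $u$, put $G_u=0$. For a branch $b$ ending at $u$, put $H_b(f)=fx_b+G_u(f)$. At a fork $u$ with branches $b,b'$, put

$$G_u(f)=\max\{H_b(r)+H_{b'}(r'):r+r'=f,\ |r|,|r'|\le1\}.$$

Then $P(x)=G_{\mathrm{root}}(0)$. Call the fork *free* if $H_b$ and $H_{b'}$ are both constant.

**Lemma A.2 (Rerouting).** *Let $x$ be fixed, and let $y$ have independent, centered, integrable coordinates. Then*

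$$\mathbb EP(x+y)\ge P(x)+\frac12\sum_{u\text{ free}}\mathbb E|y_b-y_{b'}| .$$

*Consequently, under Assumption 3.2 and either label assumption,*

$$N(v)\ge\Lambda\|v\|_1/\sqrt{8m}.\tag{4}$$

*Proof.* Build a flow from the root downward. At a fork that is not free, split the inflow $f$ optimally for $x$, using a fixed rule to break ties. At a free fork, send $(f+\xi)/2$ along $b$ and $(f-\xi)/2$ along $b'$, where $\xi=\mathrm{sign}(y_b-y_{b'})$.

Every split is feasible and optimal for $x$, so $\sum_bf_bx_b=P(x)$. The inflow at a fork is independent of that fork's pair $(y_b,y_{b'})$. Hence $\mathbb E[f_by_b+f_{b'}y_{b'}]$ equals $\frac12\mathbb E|y_b-y_{b'}|$ at free forks and zero at the others. Duality gives the first claim.

For (4), take $x=0$, so that all forks are free, and take $y=\Delta v$. Given the labels, $y_b-y_{b'}$ is Gaussian with standard deviation

$$\Big(\sum_{a\in\mathcal A_u}\sigma_a^2v_{J_a}^2\Big)^{1/2}\ge\frac1{\sqrt{2m}}\sum_{a\in\mathcal A_u}\sigma_a|v_{J_a}| .$$

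Sum over forks and use $\sqrt{2/\pi}\sum_a\sigma_a\mathbb E|v_{J_a}|=\Lambda\|v\|_1$. ∎

**Lemma A.3 (Most subtrees absorb flow for free).** *Suppose the $x_b$ are independent, and each is nonzero with probability at most $p\le1/36$. Then each $G_u$ is nonconstant with probability at most $5p$.*

*Proof.* Call a function *bad* if $0$ is not among its maximizers. We show by induction from the leaves that $G_u$ is nonconstant with probability at most $5p$ and bad with probability at most $p$. Both bounds are trivial at a leaf.

At a fork, the induction hypothesis shows that each of $H_b,H_{b'}$ is nonconstant with probability at most $6p$ and bad with probability at most $2p$. These two functions are independent.

If one is constant and the other is not bad, then $G_u$ is constant, because the constant branch can take all the inflow. So $G_u$ is nonconstant with probability at most $36p^2+4p\le5p$.

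If neither is bad, or if one is constant, then both can be maximized with total flow zero, and $G_u$ is not bad. So $G_u$ is bad with probability at most $2(2p)(6p)\le p$. ∎

### A.6 Remarks on §3

**On equal scales.** With nonrandom labels, all nonzero changes can have the same distribution. The conclusion of Lemma 4.1 is an open condition, so we may choose the $t_i^*$ rational and choose $\varepsilon$ so that each $t_i^*/\varepsilon$ is an integer. In the construction of Appendix A.3, replace each arc of variance $t_i^*$ by $t_i^*/\varepsilon$ arcs of variance $\varepsilon$ with the same label. The law of the leaf weights is unchanged, and branch lengths grow by an absolute constant factor.
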